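# Multi-Agent Whereabouts Search with Limited Visibility: Trying Every Guess Is Essentially Optimal Unless Circuit-SAT Has Faster Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In whereabouts search, a team that fails to detect a hidden object may still succeed by guessing its location. We study this problem for agents that each see only some of the locations, with detection probabilities that depend only on the location. Let $|\mathcal A|$ be the number of visible agent–location pairs, and let budgets be written in binary. With $r$ guesses, enumeration takes $|\mathcal A|^{r+1+o(1)}$ arithmetic operations, up to factors polylogarithmic in the total budget $N$. We prove that the exponent $r+1$ is optimal for every fixed $r\ge1$, unless satisfiability of general Boolean circuits can be decided exponentially faster than by exhaustive search. This holds with a uniform prior, one common detection probability, at most two locations per agent and at most nine agents per location. The assumption is also necessary: for a uniform prior and detection probability $1/2$, it is equivalent to the exponent being $r+1$ for all $r$. For one guess we also give an $O(N|\mathcal A|)$ algorithm, and show under the $k$-cycle hypothesis that unit budgets require time $|\mathcal A|^{3/2-o(1)}$.

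## I. Introduction

Many search tasks, from fault diagnosis to locating a wreck, are complete once the position of an object has been stated correctly. Search theory therefore has two classical objectives [2]. Detection search maximizes the probability of observing the object. Whereabouts search [3], [4] also gives credit for a correct final guess. Kadane [4] showed that an optimal whereabouts search fixes its guess in advance and conducts an optimal detection search of the other locations.

Song and Teneketzis [5] solved detection search for several agents that see every location. Ding and Castañón [1] restricted each agent to a subset of the locations. Through a min-cost flow formulation they obtained an $O(N|\mathcal A|)$ algorithm. They remarked that many of their results extend to whereabouts search, and proposed that problem for further study. With current flow algorithms [6], their detection problem takes almost linear time. Kadane's reduction then solves whereabouts search in almost quadratic time, and it is natural to ask whether the work for different guesses can be shared.

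In this paper, we show that no polynomial saving is possible in the worst case, unless Circuit-SAT has a $2^{(1-\delta)n}$ algorithm. We construct instances in which a guess releases a few agents, these displace others, and the resulting cascade evaluates an arbitrary Boolean circuit. It follows that each permitted guess raises the exponent of the running time by exactly one. All locations in these instances have the same prior and the same detection probability. Under full visibility every guess would be equally good, so the difficulty is caused by limited visibility.

The closest earlier results concern flows between many pairs of nodes. Abboud, Vassilevska Williams and Yu [7] proved a quadratic lower bound for single-source maximum flow, and Krauthgamer and Trabelsi [8] extended it to general sets of sources and sinks. These bounds assume that MAX-CNF-SAT is hard, and they do not address search. Our assumptions are implied by theirs. We borrow the splitting of variables into blocks from Williams [9] and those papers. Simulating a circuit by flows with geometrically scaled capacities is due to Goldschlager, Shaw and Staples [10], and representing a bit by two complementary signals is standard. The new task is to do this with identical locations, which have no capacities. The failure probability must reflect the outputs of the circuit and none of its internal values, and every unintended set of guesses must be excluded.

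Section II defines the problem and the assumptions. Section III gives the construction. Section IV derives matching lower and upper bounds and the converse. Section V treats unit budgets, and Section VI concludes. Proofs are in the appendix.

## II. Formulation of the sparse multi-agent whereabouts search problem

We use the notation of [1]. An object is in one of $K$ locations, in location $k$ with probability $p_{k0}$. Agent $m$ *sees* location $k$ if $(m,k)\in\mathcal A$. Every agent and every location occurs in some pair. Agent $m$ has a positive integer budget $N_m$, written in binary, and $N=\sum_mN_m\ge2$. If the object is at $k$, each search of $k$ detects it independently with probability $\alpha_k$. There are no false alarms.

An *allocation* $\boldsymbol x$ consists of integers $x_{mk}\ge0$, $(m,k)\in\mathcal A$, with $\sum_kx_{mk}=N_m$. The *load* of location $k$ is $u_k=\sum_mx_{mk}$. If nothing is detected, the team names a set $G$ of $r$ locations, and succeeds if the object is in $G$. Before a detection only one history of observations is possible, so a strategy is a pair $(G,\boldsymbol x)$. Its failure probability is

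$$F(G,\boldsymbol x)=\sum_{k\notin G}p_{k0}(1-\alpha_k)^{u_k}.$$

Let $\Phi(G)=\min_{\boldsymbol x}F(G,\boldsymbol x)$. The *$r$-guess problem* is to find a pair minimizing $F$. The case $r=0$ is the detection problem of [1], and $r=1$ is whereabouts search. Our lower bounds apply even if only $G$ is requested.

An instance is *uniform* if $p_{k0}=1/K$ and $\alpha_k=\alpha\in(0,1)$ for all $k$. We then write $q=1-\alpha$. An instance is *thin* if each agent sees at most two locations and each location is seen by at most nine agents. Thin instances have $|\mathcal A|=\Theta(K)$.

A *circuit* has gates that compute arbitrary Boolean functions of one or two inputs. Each gate is read at most twice, while variables may be read any number of times. Its size $L$ counts variables and gates. Copy gates bring any circuit of fan-in two to this form at a constant factor in size. We use two hypotheses of the kind introduced in [11].

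- **(H1)** There is no $\delta>0$ such that satisfiability of circuits with $n$ variables can be decided in time $2^{(1-\delta)n}L^{O(1)}$.
- **(H2)** The same holds for circuits of depth at most $n$.

Time is measured on a word RAM. The statements involving (H1) and (H2) may be read with all algorithms deterministic, or with all algorithms randomized with bounded error.

Clearly (H2) implies (H1). In turn, (H2) follows from the corresponding hypothesis for CNF-SAT or MAX-CNF-SAT with unrestricted clause width. Indeed, both are expressed by formulas of polynomial size and logarithmic depth, and if that depth exceeds $n$ then exhaustive search takes polynomial time. We do not assume the fixed-width Strong Exponential Time Hypothesis, whose refutation was reported in 2026. The unrestricted-width hypothesis is not known to be ruled out [12].

## III. A circuit interpretation

### A. An optimality condition

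We certify allocations by a form of complementary slackness.

**Lemma III.1.** *In a uniform instance, fix $G$ and $\boldsymbol x$. Give location $k$ the price $\pi_k=q^{u_k}$ if $k\notin G$, and $\pi_k=0$ if $k\in G$. If every agent searches only locations of highest price among those it sees, then $F(G,\boldsymbol x)=\Phi(G)$.*

### B. The construction

Let $r,\nu\ge1$. Let $C(a,b)$ be a circuit of size $L$ and depth $d$, where $a=(a_1,\dots,a_r)$ and $a_1,\dots,a_r,b\in\{0,1\}^\nu$. Put

$$\operatorname{cnt}(a)=|\{b: C(a,b)=1\}|.$$

We build an acyclic network whose nodes will be the locations. Its arcs, called *wires*, will be agents. Parallel wires are allowed.

**Step 1: One circuit for all $b$.** Take a copy of $C$ for each $b$, with all copies sharing the variables of $a$. In copy $b$, replace each variable of the last block by a one-input gate that reads the first variable of $a$ and returns the appropriate constant. End each copy with a new copy gate, called an *output*. Wherever a variable or gate is read more than twice, insert a balanced tree of copy gates.

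The resulting circuit $C^*$ has size $O(2^\nu L)$ and depth $\Delta=O(d+\nu+\log L)$. Exactly $\operatorname{cnt}(a)$ of its outputs equal 1. Let $\operatorname{dep}(g)$ be the length of a longest path from a variable to $g$, except that $\operatorname{dep}(g)=\Delta$ for every output.

**Step 2: Circuit nodes.** For each variable or gate $g$ of $C^*$, create two *rails* $g^0,g^1$. They have threshold $\tau=1$ and height $2(\Delta-\operatorname{dep}(g))$.

- If $g=f(y)$, add the wires $y^i\to g^{f(i)}$ for $i\in\{0,1\}$.
- If $g=f(y,z)$, create four further nodes $g^{ij}$, $i,j\in\{0,1\}$, with threshold $\tau=2$ and height $2(\Delta-\operatorname{dep}(g))+1$. Add the wires $y^i\to g^{ij}$, $z^j\to g^{ij}$ and $g^{ij}\to g^{f(i,j)}$.

At most four wires enter a circuit node, at most four leave it, and the height decreases along every wire. Let $\chi_v=1$ if $v=g^0$ for an output $g$. For all other nodes, including those of the next step, let $\chi_v=0$.

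**Step 3: Keys and relays.** For each $t\in\{1,\dots,r\}$, create a node $\langle t,\sigma\rangle$ for every binary string $\sigma$ of length at most $\nu$. Add the wires $\langle t,\sigma c\rangle\to\langle t,\sigma\rangle$ for $|\sigma|<\nu$ and $c\in\{0,1\}$.

For each $i\in\{1,\dots,\nu\}$ and $c\in\{0,1\}$, take the $2^{i-1}$ nodes $\langle t,\sigma\rangle$ with $|\sigma|=i$ and last bit $c$. Make them the leaves of a complete binary tree with new internal nodes, directed toward its root. Wire this root to the rail $a_{t,i}^c$, where $a_{t,i}$ is the $i$-th variable of block $t$.

The nodes $\langle t,\sigma\rangle$ with $|\sigma|=\nu$ are the *keys* of block $t$. All other nodes created in this step are *relays*, and have threshold 1. The key $\langle t,\sigma\rangle$ reaches exactly

$$\rho=\nu+\sum_{i=1}^{\nu}(i-1)$$

relays and the $\nu$ variable rails $a_{t,i}^{\sigma_i}$, each by a unique path. Any two keys of block $t$ reach the common relay $\langle t,\emptyset\rangle$. Let $K$ be the total number of nodes, $Q$ the number of keys and $T$ the number of relays.

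**Step 4: Wire agents.** Each wire $v\to w$ is an agent that sees $v$ and $w$. Its budget $B_w$ depends only on $w$. Let $D_v$ be the total budget of the wires leaving $v$.

For a circuit node, set $B_v=2\cdot8^{\operatorname{height}(v)}$ and $\omega_v=(B_v-D_v)/2$. Since $D_v\le B_v/2$, the integer $\omega_v$ satisfies

$$B_v/4\le\omega_v\le B_v/2. \tag{1}$$

The largest of these budgets is $\bar B=2\cdot 8^{2\Delta}$, attained at the variable rails. Put $R=4\bar B$ and $W=2KR$.

For relays, in reverse topological order, set $\omega_v=W$ and $B_v=2W+D_v$. Thus $B_v-D_v=2\omega_v$ at every non-key. Expanding the recursion along the unique paths of Step 3 shows that all keys have the same value of $D_v$, namely

$$D_0=2W\rho+\nu\bar B.$$

**Step 5: Private agents.** Let $S$ be the total budget of the wire agents, and let $U=3S(K+1)$. Each non-key $v$ receives one more agent, which sees only $v$ and has budget

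$$P_v=U-\omega_v-(\tau_v-1)B_v-D_v+\chi_v. \tag{2}$$

The instance is thin. Give it the uniform prior and any common $\alpha\in(0,1)$.

Since $\omega_v+D_v\le B_v\le S$, we have $U-2S\le P_v\le U$. Define the *level* of a non-key as $\ell_v=u_v-U$. By (1) and (2), every allocation satisfies

$$\begin{aligned}
&u_v\le D_0\le S&&\text{for keys},\\
&U-2S\le u_v\le U+S&&\text{for non-keys},\\
&|\ell_v|\le R&&\text{for circuit nodes}.
\end{aligned}\tag{3}$$

### C. The best guess

The intended guesses are the sets $G_a=\{\langle1,a_1\rangle,\dots,\langle r,a_r\rangle\}$.

**Lemma III.2.** *There is a number $\Gamma$, independent of $a$, such that*

$$K\Phi(G_a)=\Gamma-\alpha^2(1+q)q^{U-1}\operatorname{cnt}(a).$$

The proof exhibits the optimal allocation, in which a wire agent moves from its tail to its head exactly when the tail is switched on. Changing $a$ only permutes the loads of the unguessed locations, except at the output rails.

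**Lemma III.3.** *If a set $G$ of $r$ locations is not an intended guess, then $K\Phi(G)\ge K\Phi(G_a)+\alpha^2q^U$ for every $a$.*

Keys are searched far less than other locations, so every guess should be a key. Two keys in one block send their released effort to a common relay, which convexity penalizes.

**Theorem III.4.** *The construction has $\max(2^\nu,L)\le K=O(2^\nu L)$ and $\log N=O(d+\log K)$, and takes time $K(\log N)^{O(1)}$. For every $\alpha\in(0,1)$, each set $G$ of $r$ locations with*

$$\Phi(G)<\min_{|G'|=r}\Phi(G')+\frac{\alpha^2(1-\alpha)^N}{K}$$

*equals $G_a$ for some $a$ that maximizes $\operatorname{cnt}(a)$.*

## IV. Complexity of sparse multi-agent whereabouts search

We begin with the upper bounds. As in [1], an arithmetic operation or comparison on probabilities counts as one operation.

**Theorem IV.1.** *For fixed $r\ge0$, the $r$-guess problem can be solved in $K^r|\mathcal A|^{1+o(1)}(\log N)^{O(1)}$ operations. For uniform instances with $\alpha=1/2$, this is also a bound on word-RAM time. For $r=1$, the problem can alternatively be solved in $O(N|\mathcal A|)$ operations.*

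The first bound combines known tools: enumeration of guesses [4], the decomposition method of [13], [14], and fast maximum flow [6]. The last bound shows that the running time of [1] carries over to whereabouts search with no extra factor of $K$.

Our main result is that the improvement to almost linear time does not carry over.

**Theorem IV.2.** *Fix $r\ge1$, $\varepsilon>0$ and a rational $\alpha\in(0,1)$. Consider the $r$-guess problem on thin uniform instances with detection probability $\alpha$.*

*(a) Under (H1), it cannot be solved in time $|\mathcal A|^{r+1-\varepsilon}(\log N)^{O(1)}$.*

*(b) Under (H2), it cannot be solved in time $O(|\mathcal A|^{r+1-\varepsilon})$, even when $N\le K^{c}$ for a constant $c$ depending only on $r$.*

*(c) If $\alpha=1/N$ instead, both statements hold even for finding $G$ with $\Phi(G)$ within $1/(8KN^2)$ of the minimum.*

Parts (b) and (c) show that, under (H2), the difficulty persists with polynomial budgets and inverse polynomial accuracy.

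We next show that (H1) cannot be replaced by a weaker assumption if the conclusion is to hold for all $r$. Let $\beta(r)$ be the infimum of those $\beta$ for which the $r$-guess problem on uniform instances with $\alpha=1/2$ can be solved in time $|\mathcal A|^{\beta}(\log N)^{O(1)}$.

**Theorem IV.3.** *If (H1) holds, then $\beta(r)=r+1$ for all $r\ge1$. If (H1) fails, there are constants $\delta>0$ and $c$ such that $\beta(r)\le(1-\delta)r+c$ for all $r\ge1$. Hence (H1) holds if and only if $\beta(r)=r+1$ for all $r\ge1$.*

One consequence is unconditional: if $\beta(1)<2$, then for large $r$ a constant fraction of the exponent can be saved.

## V. Agents with unit budgets

The instances of Section III have large budgets, so they give no information when $N\le|\mathcal A|$. For that regime we use the $k$-cycle hypothesis [16], in the following form.

- **(H3)** For every $\varepsilon>0$ there is an $h$ such that no randomized algorithm detects a directed cycle of length $h$ in a graph with $\mu$ arcs in time $O(\mu^{2-\varepsilon})$.

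**Theorem V.1.** *Under (H3), for every $\varepsilon>0$, the one-guess problem cannot be solved in time $O(|\mathcal A|^{3/2-\varepsilon})$. This holds even if every budget is 1, there are only two different pairs $(p_{k0},\alpha_k)$, and all numbers have $O(\log|\mathcal A|)$ bits.*

Here each guess tests whether one vertex of a graph lies on a cycle. The instances are neither uniform nor thin. Detection search takes almost linear time by Theorem IV.1, so the two objectives remain separated at unit budgets. We do not have a matching upper bound in this regime.

## VI. Conclusion

Limited visibility separates the two classical objectives of discrete search. Unless Circuit-SAT has exponentially faster algorithms, the best exponent for search with $r$ guesses and binary budgets is $r+1$. Solving one detection problem for every possible guess attains it.

Two questions remain open here. For one guess and unit budgets, our bounds place the exponent between $3/2$, under (H3), and $2$. Also, our visibility graphs have bounded degree but are not geometric. The planar sensor fields used in the experiments of [1] may admit faster algorithms.

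## Appendix

**Proof of Lemma III.1:**

Let $\boldsymbol x'$ be another allocation, with loads $u'_k$. Then

$$\sum_k\pi_ku'_k\le\sum_mN_m\max_{k:(m,k)\in\mathcal A}\pi_k=\sum_k\pi_ku_k.$$

By convexity, $q^{u'_k}\ge q^{u_k}+(\ln q)\,\pi_k(u'_k-u_k)$ for $k\notin G$. Summing and using $\ln q<0$ gives $F(G,\boldsymbol x')\ge F(G,\boldsymbol x)$. ∎

**Proof of Lemma III.2:**

*The cascade.* Call the keys in $G_a$ *on* and the other keys *off*. In topological order, let $s_v$ be the number of wires entering a non-key $v$ from nodes that are on. Call $v$ on if $s_v\ge\tau_v$, and off otherwise.

By Step 3, exactly $r\rho$ relays are on, each with $s_v=1$. For each variable, only the rail indexed by its value is on, again with $s_v=1$. By induction the same holds for each gate. Indeed, for a two-input gate the four nodes $g^{ij}$ have $s$-values $2,1,1,0$, and the value 2 occurs at the actual pair of inputs. The one-input case is immediate. In particular, $s_v\le\tau_v$ at every non-key.

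Let $\boldsymbol x^a$ put the whole budget of each wire at its head if its tail is on, and at its tail otherwise. A non-key then has load $P_v+s_vB_v$ if it is on, and $P_v+s_vB_v+D_v$ if it is off. By (2) and $B_v-D_v=2\omega_v$, its level is

$$\ell^a_v=\begin{cases}\omega_v+\chi_v& s_v=\tau_v,\\ -\omega_v+\chi_v& s_v=\tau_v-1,\\ -\omega_v-B_v& s_v=\tau_v-2.\end{cases}\tag{4}$$

Hence $|\ell^a_v|=W$ for relays and $|\ell^a_v|\le2B_v$ for circuit nodes.

*Optimality.* Consider a wire $v\to w$ whose tail is not a key. Then $\chi_v=0$, because no wire leaves an output rail. We claim that $|\ell^a_w|\le\omega_v$. If $v$ is a circuit node, (1) gives $\omega_v\ge B_v/4\ge2B_w$. If $v$ is a relay, then $\omega_v=W\ge2\bar B$. The claim follows in both cases.

By (4), $\ell^a_v\ge\ell^a_w$ when $v$ is on, and $\ell^a_v\le\ell^a_w$ when $v$ is off. So the agent works at an end of highest price.

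Now let the tail be a key. If the key is guessed, it has price zero and the agent works at the head. Otherwise the agent works at the key, which has the smaller load by (3). Lemma III.1 shows that $\boldsymbol x^a$ is optimal for $G_a$. Thus

$$K\Phi(G_a)=(Q-r)q^{D_0}+q^U\sum_{v\text{ non-key}}q^{\ell^a_v}. \tag{5}$$

*The value.* The relays contribute $r\rho\,q^W+(T-r\rho)q^{-W}$ to the sum, whatever $a$ is. The four nodes $g^{ij}$ of a gate share their values of $B$, $D$ and $\omega$, and their multiset of $s$-values is fixed. Their contribution is therefore constant too.

The two rails of any $g$ have equal $B$. They also have equal $D$, since each use of $g$ adds wires of the same budgets to both. They therefore have the same $\omega$. Unless $g$ is an output, they contribute the constant $q^\omega+q^{-\omega}$.

The rails of an output have $\omega=1$. They contribute $q^2+q^{-1}$ if the output is 0, and $1+q$ if it is 1. The difference is

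$$q^2+q^{-1}-1-q=\alpha^2(1+q)/q.$$

Exactly $\operatorname{cnt}(a)$ outputs equal 1, which proves the lemma. ∎

**Proof of Lemma III.3:**

*Case 1: $G$ contains $j\ge1$ non-keys.* By (3) and (5),

$$\begin{aligned}K\Phi(G)&\ge(Q-r+j)q^{D_0}+(K-Q-j)q^{U+S},\\ K\Phi(G_a)&\le(Q-r)q^{D_0}+(K-Q)q^{U-2S}.\end{aligned}$$

Put $\eta=q^{U-2S}-q^{U+S}$. Since $D_0\le S$, subtraction gives

$$K\Phi(G)-K\Phi(G_a)\ge q^S-q^{U+S}-K\eta.$$

The interval $[S,U+S]$ consists of $K+1$ intervals of length $3S$. By convexity, the function $q^u$ drops on each of them by at least its drop $\eta$ on the last. The difference is therefore at least $\eta$, and $\eta\ge\alpha q^{U-2S}\ge\alpha^2q^U$.

*Case 2: $G$ consists of keys, two of which are in the same block.* Choose an optimal allocation for $G$ in which guessed keys have load 0 and unguessed keys have load $D_0$. Such an allocation exists. Moving effort off a guessed key cannot increase $F$. By (3) and convexity, neither can moving a unit from a non-key to an unguessed key.

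Let $\ell_v$ be the levels of this allocation. Formula (5) holds for $G$ with these levels. Moreover, $\sum_v\ell_v=\sum_v\ell^a_v$, since both allocations give the non-keys the total load $N-(Q-r)D_0$. With

$$\psi(\ell)=q^\ell-1-\ell\ln q,$$

we obtain

$$K\Phi(G)-K\Phi(G_a)=q^U\Big(\sum_v\psi(\ell_v)-\sum_v\psi(\ell^a_v)\Big). \tag{6}$$

The function $\psi$ is convex, with minimum $\psi(0)=0$. Hence $\psi(\theta\ell)\ge\theta\psi(\ell)$ for $\theta\ge1$. For $y\ge0$, its power series gives $\psi(y)\le\psi(-y)$ and $\psi(-y)\ge y^2(\ln q)^2/2\ge y^2\alpha^2/2$. By (3) and (4),

$$\sum_v\psi(\ell^a_v)\le(T-r\rho)\psi(-W)+r\rho\,\psi(W)+K\psi(-R). \tag{7}$$

Let $Y$ be the set of relays reachable from $G$, and $Z$ the set of other relays. Two keys of $G$ reach a common relay, so $1\le|Y|\le r\rho-1$ and $|Z|\ge T-r\rho+1$.

A wire with its head in $Z$ has its tail in $Z$ or at an unguessed key. In the latter case its agent works entirely at the key. So the total load of $Z$ is at most $\sum_{v\in Z}(P_v+D_v)=|Z|(U-W)$. That is, $\sum_{v\in Z}\ell_v\le-|Z|W$. Jensen's inequality gives

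$$\sum_{v\in Z}\psi(\ell_v)\ge(T-r\rho+1)\psi(-W). \tag{8}$$

Next, $\sum_v\ell_v=\sum_v\ell_v^a\ge r\rho W-(T-r\rho)W-KR$. The circuit nodes contribute at most $KR$ to $\sum_v\ell_v$. Therefore

$$\sum_{v\in Y}\ell_v\ge r\rho W-(T-r\rho)W+|Z|W-2KR\ge r\rho W,$$

because $W=2KR$. Applying Jensen's inequality again,

$$\sum_{v\in Y}\psi(\ell_v)\ge|Y|\,\psi\big(r\rho W/|Y|\big)\ge r\rho\,\psi(W). \tag{9}$$

The circuit nodes have $\psi(\ell_v)\ge0$. By (7)–(9), the bracket in (6) is at least

$$\psi(-W)-K\psi(-R)\ge K\psi(-R)\ge KR^2\alpha^2/2\ge\alpha^2.$$

This completes Case 2. ∎

**Proof of Theorem III.4:**

There are $O(2^\nu L)$ circuit nodes and $O(r2^\nu)$ keys and relays, and $r\le L$. There are at least $2^\nu$ keys and at least $L$ rails. This gives the bounds on $K$, and hence $\Delta=O(d+\log K)$.

There are at most $4K$ wires, each with budget at most $D_0$, and $N\le S+KU$. It follows that $N\le K^{O(1)}8^{2\Delta}$. The construction needs $O(K)$ operations on numbers of $O(\log N)$ bits.

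There are at least two private agents, so $N\ge2(U-2S)\ge U$. By Lemmas III.2 and III.3, the minimizers of $\Phi$ are exactly the sets $G_a$ with $\operatorname{cnt}(a)$ maximum. Every other set is worse by at least $\alpha^2q^U/K\ge\alpha^2q^N/K$. ∎

**Proof of Theorem IV.1:**

Fix $G$. For $1\le j\le N$, give the pair $(k,j)$ the weight $p_{kj}=p_{k0}\alpha_k(1-\alpha_k)^{j-1}$ if $k\notin G$, and weight zero otherwise. Call a set of pairs independent if its members can be assigned to agents that see their locations, within the budgets. This is a transversal matroid of rank $N$. As in [1], minimizing $F(G,\cdot)$ amounts to finding a basis of maximum weight.

Order the pairs by decreasing weight, breaking ties by increasing $j$ and then $k$. Pairs with the same location are interchangeable in the matroid. The greedy basis therefore has the form $\{(k,j):j\le u^*_k\}$, where $u^*$ is an optimal load vector.

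*Splitting an instance.* Take a prefix of the order, containing $c_k$ pairs of location $k$. Consider the flow network with supplies $N_m$, uncapacitated arcs $\mathcal A$, and capacity $c_k$ from location $k$ to the sink. Greedy selects a largest independent subset of every prefix, so the maximum flow value is $\sum_k\min(u^*_k,c_k)$.

Let $X$ be the set of locations on the sink side of a minimum cut. Let $N(X)$ be the total budget of the agents that see some location in $X$. Then

$$\sum_k\min(u^*_k,c_k)=N(X)+\sum_{k\notin X}c_k.$$

Since $\sum_{k\in X}u^*_k\le N(X)$, this forces $u^*_k\le c_k$ on $X$ and $u^*_k\ge c_k$ outside $X$. It also forces the agents that see $X$ to spend all their effort there.

The instance thus splits into $X$ with these agents, and the remaining locations with the remaining agents. The greedy basis stays independent after the split, so greedy makes the same choices in the two parts. In $X$, all pairs after the prefix are now known to be rejected. Outside $X$, all pairs in the prefix are known to be accepted.

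*Running time.* In each part, end the prefix at the median of the undecided pairs, and recurse. A last undecided pair is settled by the total budget of its part. The recursion has depth $O(\log(KN))$, and the parts at each depth are disjoint.

The undecided pairs form one sorted interval per location. Selection from $K'$ sorted lists of length at most $N$ takes $O(K'\log N)$ steps [15], and each weight takes $O(\log N)$ multiplications. A maximum flow with $\mu$ arcs and integer capacities $O(N)$ takes deterministic time $\mu^{1+o(1)}(\log N)^{O(1)}$ [6]. One further flow recovers $\boldsymbol x$ from $u^*$. Repeating this for at most $K^r$ sets $G$ gives the first bound.

For uniform instances with $\alpha=1/2$, comparing weights reduces to comparing indices. Also, $K\Phi(G)=\sum_{k\notin G}2^{-u_k^*}$ has at most $K$ ones in its binary expansion. Their positions are found by sorting and carrying. Different guesses can therefore be compared exactly in time $K(\log(KN))^{O(1)}$.

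*One guess.* Run the $O(N|\mathcal A|)$ algorithm of [1] with $G=\emptyset$. It gives loads $u$ and a maximum-weight basis $I=\{(k,j):j\le u_k\}$. If $u_k=0$, then $\Phi(\{k\})=\Phi(\emptyset)-p_{k0}$.

Otherwise, delete the pairs of location $k$. The rest of $I$ extends to a maximum-weight basis of the smaller matroid. To see this, break ties so that greedy selects $I$. No element of $I$ is spanned by earlier elements, and this remains true after a deletion.

Complete the rest of $I$ greedily. In each step, a breadth-first search of the residual graph from the agents with spare budget finds all locations $l\ne k$ whose load can increase. Augment to the one whose next search has the largest weight. There are at most $u_k$ augmentations, so this guess costs $O(u_k|\mathcal A|)$ operations. Any effort left over is spent at $k$. Summing over $k$ gives $O(N|\mathcal A|)$. ∎

**Proof of Theorem IV.2:**

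We may assume $\varepsilon\le1$. Given a circuit, add at most $r$ unused variables so that $n=(r+1)\nu$. Build the instance of Section III and run the supposed algorithm. By Theorem III.4, it returns $G_a$ with $\operatorname{cnt}(a)$ maximum. The circuit is satisfiable if and only if $\operatorname{cnt}(a)>0$, which we test in time $2^\nu L^{O(1)}$.

We have $|\mathcal A|=O(2^\nu L)$ and $\log N=O(L)$. The total time is therefore

$$2^{(r+1-\varepsilon)\nu}L^{O(1)}=2^{(1-\varepsilon/(r+1))n}L^{O(1)}.$$

This proves (a). If $d\le n$, then $d\le(r+1)\log_2K$, so $N\le K^{c}$ with $c$ depending only on $r$. This proves (b).

The network and budgets do not depend on $\alpha$, so we may choose $\alpha=1/N$ after building them. Since $(1-1/N)^N\ge1/4$, the margin in Theorem III.4 is then at least $1/(4KN^2)$. This proves (c). ∎

**Proof of Theorem IV.3:**

The first statement follows from Theorems IV.1 and IV.2(a).

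Suppose that (H1) fails with some $\delta\in(0,1)$. Encode $K\Phi(G)$ by the exponents of the ones in its binary expansion, in decreasing order. Add $N+1$ to each exponent, and pad with zeros to $K$ entries of equal width. The lexicographic order of these codes agrees with the order of the values.

By the proof of Theorem IV.1, the code can be computed from $G$ in polynomial time. We can therefore build a circuit with $r\lceil\log_2K\rceil$ variables that checks whether they list $r$ distinct locations, and produces their code followed by the list. Its size is $(|\mathcal A|\log N)^{O(1)}$, with an exponent independent of $r$.

The lexicographically smallest valid output can be found one bit at a time, with one satisfiability test per bit. Randomized tests are repeated to reduce their error. This output contains an optimal $G$, and one detection problem then gives the allocation. For fixed $r$ the total time is

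$$O\big(K^{(1-\delta)r}(|\mathcal A|\log N)^{c}\big),$$

with $c$ independent of $r$. Hence $\beta(r)\le(1-\delta)r+c$, which is below $r+1$ for large $r$. ∎

**Proof of Theorem V.1:**

Assume $\varepsilon\le1/2$ and fix $h\ge3$. Take a directed graph with $\mu\ge2$ arcs and no isolated vertices. As in color-coding [17], color the vertices at random with $0,\dots,h-1$, and keep only the arcs from color $i$ to color $i+1$ modulo $h$. A given $h$-cycle survives with probability at least $h^{-h}$.

Split each vertex of color 0 into a source carrying its outgoing arcs and a sink carrying its incoming arcs. The result is acyclic, and a path from a source to its own sink gives an $h$-cycle. Divide the source–sink pairs into $O(\sqrt\mu)$ batches of size $\lambda=\lceil\sqrt\mu\rceil$, padding with isolated pairs.

For a batch $(y_1,z_1),\dots,(y_\lambda,z_\lambda)$, delete all other sources and sinks, and build the following instance. All budgets are 1, and priors are proportional to the stated weights.

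- Every vertex is an *ordinary* location with weight 1 and detection probability 1.
- Every vertex other than $z_1,\dots,z_\lambda$ has a *resident* agent, which sees that vertex and its out-neighbors.
- There are $\lambda$ further locations $\kappa_i$, with weight $8\lambda$ and detection probability $1/\lambda$.
- Each $\kappa_i$ has $\lambda$ agents of its own. One sees $\kappa_i$ and $y_i$. For each $j\ne i$, one sees $\kappa_i$ and $z_j$.

Then $|\mathcal A|=O(\mu+\lambda^2)=O(\mu)$. We measure failure probabilities in units of weight.

Each of the first $\lambda$ searches of $\kappa_i$ gains at least $8(1-1/\lambda)^\lambda\ge2$, while a search of an ordinary location gains at most 1. In an optimal allocation, an unguessed $\kappa_i$ is therefore searched by all its agents. It contributes $\xi=8\lambda(1-1/\lambda)^\lambda\ge2\lambda$ to the failure weight. Guessing an ordinary location thus costs at least $\lambda\xi$.

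Guessing $\kappa_i$ costs $(\lambda-1)\xi$ plus the number of unsearched ordinary locations. Match every resident to its own vertex, and match the agents of $\kappa_i$ to the sinks $z_j$, $j\ne i$. Only $z_i$ is unsearched, and the only free agent is the one that sees $\kappa_i$ and $y_i$.

All ordinary locations can be searched if and only if this matching has an augmenting path. Such a path enters $y_i$ and follows arcs of the graph by displacing residents. It cannot continue through $z_j$ for $j\ne i$, because the agent matched there sees no other ordinary location. So it exists exactly when $y_i$ reaches $z_i$.

The cost of guessing $\kappa_i$ is therefore $(\lambda-1)\xi$ if $y_i$ reaches $z_i$, and $(\lambda-1)\xi+1$ otherwise. Both are less than $\lambda\xi$. An optimal guess identifies a connected pair whenever the batch contains one, and a single graph search checks it.

An $O(|\mathcal A|^{3/2-\varepsilon})$ algorithm would handle all batches in time $O(\mu^{2-\varepsilon})$. Repeating the coloring $O(h^h)$ times would then detect $h$-cycles within this bound for every fixed $h$, contrary to (H3). ∎
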